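\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\U}{\mathcal U}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\hull}{\operatorname{absconv}}

\title{Matches on a Budget: The Minimax Regret of Low-Rank Learning\\ under Arbitrary Matching Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that matches $N$ worker types to $K\ge N$ job types can seldom choose among all matchings, because budgets, quotas and scheduling rules tie the pairs together. Tang, Chen and Xu (2026) showed that when every matching is allowed, rewards of fixed rank can be learned with regret $\tO(KT^{2/3})$ over $T$ rounds. We determine what low rank is worth when the feasible matchings form an arbitrary known family. At every fixed rank, the minimax regret for the hardest family is
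\[
\min\big\{NT,\ NK+\nu^{1/4}N^{3/4}\sqrt{KT}\big\}
\]
up to logarithmic and $N^{o(1)}$ factors, where $\nu\in[1,N]$ measures the dependence of the noise within one matching. With independent noise, low rank therefore saves a factor $N^{1/4}$ over the classical semi-bandit rate $N\sqrt{KT}$, whatever the constraints, and this exponent is best possible. With arbitrarily dependent noise it saves no polynomial factor. The upper bound needs no incoherence, spikiness, conditioning or coverage assumption. It rests on a container theorem for low-rank matrices, which lets the platform locate the errors of its own estimate from a few examples. The lower bound already holds for rank-one rewards and two linear budget constraints.
\end{abstract}

\section{Introduction}\label{sec:intro}

Centralized matching platforms operate under side constraints. A staffing platform has a wage budget and a travel budget. A resettlement agency has service quotas. A hospital network can open only some of its sites on a given day. Under such rules the decision to match one pair restricts which other pairs can be matched, and hence observed, in the same round. Meanwhile, the platform has to learn the rewards of the $NK$ pairs of worker and job types from the matchings it carries out.

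\citet{tang} proposed to ease this task by modeling the rewards as a matrix of low rank $r$. They gave the name \emph{matching interference} to the dependence that matching or budget constraints create among the observed entries. They proved that matrix completion is nearly unaffected by it, provided every pair is sampled with probability of order $1/K$. When all matchings are feasible, they deduced regret $\tO(rKT^{2/3})$. In a balanced market this means that the number of rounds needed to learn a good matching hardly depends on the size of the market. In contrast, the semi-bandit bound of \citet{kveton} holds for every feasible family, but it ignores the rank and has leading term $N\sqrt{KT}$.

\begin{table}[htbp]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Literature}&\textbf{Feasible Matchings}&\textbf{Rank}&\textbf{Regret}\\
\midrule
\citet{kveton}&Any family&Any&$\tO(N^2K+N\sqrt{KT})$\\
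\citet{tang}&All matchings&$r$&$\tO(rKT^{2/3})$\\
\midrule
\textbf{Theorem \ref{thm:upper}}&Any family&$r$&$\tO(r^3NK+r^{5/2}\nu^{1/4}N^{3/4}\sqrt{KT})$\\
\textbf{Theorem \ref{thm:lower}}&Two budgets&$1$&$\ge N^{-o(1)}(NK+\nu^{1/4}N^{3/4}\sqrt{KT})$\\
\bottomrule
\end{tabular}
\caption{Regret bounds for $N\le K\le T$. The level $\nu$ equals $1$ for independent noise and $N$ for arbitrarily dependent noise. The first two rows allow arbitrary dependence.}\label{tab:compare}
\end{table}

\textbf{Arbitrary Matching Interference.} Under side constraints, some pairs may be infeasible and others may be playable only together. The platform can still fit a low-rank matrix that is accurate on average over the feasible pairs. However, one matching may use only a $1/K$ fraction of those pairs, so the error may be concentrated on the very matching that is optimal. This raises two questions. \emph{Does low rank still help under every system of constraints? And how much of its benefit can a few simple constraints destroy?}

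\textbf{Contributions.} We answer both questions with bounds that agree up to subpolynomial factors at every fixed rank, for all market shapes, horizons and levels of noise dependence (Table~\ref{tab:compare}).

First, we prove a container theorem for low-rank matrices (Theorem~\ref{thm:container}). Consider a low-rank matrix on an arbitrary set of pairs, with few non-negligible entries in each column. Outside a few rows, all its large entries lie in one member of a short list of small sets, and the list does not depend on the matrix. Applied to the error of an estimate, this lets the platform predict where its unseen errors are. We use it to estimate the values of all feasible matchings at once (Theorem~\ref{thm:eval}).

Second, we obtain a policy with regret $\tO(r^3NK+r^{5/2}\nu^{1/4}N^{3/4}\sqrt{KT})$ for every feasible family and every bounded matrix of rank at most $r$ (Theorem~\ref{thm:upper}). To our knowledge, no polynomial gain from low rank was previously known for general families of matchings, even at rank one.

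Third, we show that this rate is optimal (Theorem~\ref{thm:lower}). Adding two linear budgets to the model of \citet{tang} forces nearly linear regret for $K$ rounds, and forces the term $\nu^{1/4}N^{3/4}\sqrt{KT}$ at long horizons. In a balanced market of size $d$ with independent noise, the long-horizon rate is thus $d^{5/4}\sqrt T$. It lies strictly between the rate $d\sqrt T$ suggested by counting parameters and the unstructured rate $d^{3/2}\sqrt T$.

Our results are statistical. The policy uses exhaustive search, and we have not optimized the powers of $r$ or of the logarithms. As in \citet{kveton}, optimality refers to the worst feasible family, and particular families can be easier.

\subsection{Related Literature}

\paragraph{Matrix Completion.} The closest work is \citet{tang}, whose reward and feedback model we adopt. Their entry-wise guarantee needs a lower bound on every sampling probability and depends on the spikiness and the condition number of the matrix. \citet{duan} develop inference for low-rank rewards observed through random matchings. Our estimator is adaptive, and it controls the total error along each feasible matching with none of these conditions.

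\paragraph{Multi-Armed Bandits.} \citet{sentenac} prove gap-dependent regret bounds that are nearly linear in the number of vertices, for symmetric positive rank-one rewards and unconstrained matchings. \citet{jain} let every user receive any item, and obtain rate $T^{2/3}$ for general rank and $\sqrt T$ for rank one. \citet{jedra} obtain $\sqrt T$ regret in a contextual model with one observation per round, under incoherence and conditioning assumptions. None of these models has side constraints. For general semi-bandits, \citet{degenne} quantify the effect of noise dependence on gap-dependent regret. \citet{qin} treat contextual problems with a general reward class; in our setting their bound is no smaller than $N\sqrt{KT}$. Our budgets must hold in each round, as in budgeted matching \citep{berger}, whereas those of \citet{sankararaman} are spent over the whole horizon.

\paragraph{Combinatorial and Statistical Tools.} The idea of describing a small container by a short fingerprint comes from the study of independent sets \citep{kleitman,balogh,saxton}. Our version for real matrices uses volumetric spanners \citep{hazan,bhaskara} and a leave-one-out argument like that of \citet{cohen}. We select a container by Occam's razor \citep{blumer}, and search at geometrically spaced levels of effort as in Levin's work-investment strategy \citep[see][]{goldreich}. The outer loop is phased elimination with an optimal design \citep{lattimore}. The lower bound uses the graphs of \citet{ruzsa}, built from the sets of \citet{behrend}. Hiding one induced matching in such a graph is a familiar device in streaming lower bounds \citep{goel}. We combine it with the random-sign argument for signal detection \citep{ingster}.

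\textbf{Outline.} Section~\ref{sec:model} states the model. Section~\ref{sec:estimate} presents the container theorem and the estimator. Section~\ref{sec:online} gives the regret bounds. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:model}

Section~\ref{sec:family} describes the rewards and the constraints. Section~\ref{sec:noise} describes the feedback and the objective.

\textbf{Notation.} Let $[k]=\{1,\dots,k\}$. A \emph{pair} is an element $e=(i,j)$ of $[N]\times[K]$; it lies in row $i$ and column $j$. For a set $X$ of pairs and a matrix $\Theta$, write $\langle X,\Theta\rangle=\sum_{e\in X}\Theta_e$ and $\|\Theta\|_X^2=\sum_{e\in X}\Theta_e^2$. Let $\|\Theta\|_\infty=\max_e|\Theta_e|$, and let $\|\cdot\|$ be the Euclidean norm. For a set $S$ of vectors, $\hull(S)$ is the convex hull of $S\cup(-S)\cup\{0\}$. The symbol $\lesssim$ hides absolute constants, and $\tO$ also hides powers of $\log(2KT)$. A variable $Z$ is $\sigma$-subgaussian if $\E e^{xZ}\le e^{\sigma^2x^2/2}$ for all real $x$.

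\subsection{Matching with Side Constraints}\label{sec:family}

\textbf{Reward Matrix.} There are $N$ worker types and $K\ge N$ job types. The unknown reward matrix $\Theta^*\in\R^{N\times K}$ satisfies $\|\Theta^*\|_\infty\le1$ and has rank at most $r$, where $1\le r\le N$. We assume nothing else about it.

\textbf{Feasible Family.} A \emph{matching} is a set of pairs with at most one pair in each row and each column. The platform knows a nonempty family $\A$ of feasible matchings, which is otherwise arbitrary. \citet{tang} take $\A=\mathcal M$, the family of all matchings that cover every worker. Given nonnegative cost matrices $W_1,W_2$ and budgets $B_1,B_2$, the \emph{two-budget family} is
\begin{equation}\label{eq:budget}
\A=\{X\in\mathcal M:\ \langle X,W_1\rangle\le B_1,\ \langle X,W_2\rangle\le B_2\}.
\end{equation}

\subsection{Observation Model and Regret}\label{sec:noise}

In round $t\in[T]$ the platform chooses $X_t\in\A$ and observes $Y_{t,e}=\Theta^*_e+\varepsilon_{t,e}$ for each $e\in X_t$. Pairs matched in the same round may be subject to common shocks.

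\begin{assumption}[Dependence Level]\label{as:noise}
Let $\nu\in[1,N]$. Conditionally on past observations, on the platform's random choices so far and on $X_t$, each $\varepsilon_{t,e}$ is $1$-subgaussian, and $\sum_{e\in X_t}a_e\varepsilon_{t,e}$ is $\sqrt\nu\,\|a\|$-subgaussian for every $a\in\R^{X_t}$.
\end{assumption}

Independent noise has $\nu=1$. By H\"older's inequality, the assumption also holds when the $1$-subgaussian coordinates split into independent clusters of size at most $\nu$. In particular, $\nu=N$ allows arbitrary dependence within a round, as in \citet{tang}.

The platform knows $r$, $\nu$ and $T$. Its regret is
\[
R(T)=\sum_{t=1}^T\Big(\max_{X\in\A}\langle X,\Theta^*\rangle-\langle X_t,\Theta^*\rangle\Big).
\]

\section{Estimation along Every Feasible Matching}\label{sec:estimate}

Section~\ref{sec:container} shows that the large entries of a low-rank matrix cannot be scattered freely. Section~\ref{sec:certify} uses this to certify an estimate on half of a given set of pairs. Section~\ref{sec:evaluate} repeats the certification until every pair is covered.

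\subsection{Containers for Low-Rank Matrices}\label{sec:container}

\begin{theorem}\label{thm:container}
Let $H\subseteq[N]\times[K]$ be partitioned into at most $2K$ groups, each contained in one column. Let $\U\subset\R^k$ be finite and nonempty, let $s\ge1$ be an integer, and put $\ell=\lfloor\log_2(NK)\rfloor+1$. There is a family $\C$ of subsets of $H$, depending only on these data, with the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\log|\C|\le\ell^2s\log(N|\U|)$, and every $C\in\C$ has $|C|\le64\ell^2k^2NK/s$.
\item Let $\Gamma_{(i,j)}=\langle u_i,v_j\rangle$ with $u_i\in\U$ and $v_j\in\R^k$, and let $\tau,g>0$. Suppose that each group has at most $g$ pairs with $|\Gamma_e|>\tau$. Then for some $C\in\C$, the pairs $e\in H\setminus C$ with $|\Gamma_e|>2k\tau$ occupy at most $4sg$ rows.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:container}. We call the members of $\C$ \emph{containers}. Suppose that $H$ has density $\rho=|H|/(NK)$, that $k$ is fixed and that $\U$ is a grid of polynomial size. Then a container covering a small fraction of $H$ is specified by $\tO(1/\rho)$ bits. For dense $H$ this is polylogarithmic, although the matrix has order $N+K$ parameters. Locating the errors of a low-rank estimate can therefore be much cheaper than correcting them.

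\subsection{Certification Design}\label{sec:certify}

Fix a sufficiently large absolute constant $c_0$, and put
\[
L=\lceil c_0\log(2KT)\rceil,\qquad \Lambda=r^3L^9,\qquad h=\sqrt{\nu N}.
\]
Let $\mathbb G$ be the set of multiples of $1/(2rKT)$ in $[-1,1]$, and define the finite class
\[
\mathcal N=\{UV^\top:\ U\in\mathbb G^{N\times r},\ V\in\mathbb G^{K\times r},\ \|UV^\top\|_\infty\le2\}.
\]

\textbf{Inputs.} The procedure receives a set $H$ of pairs with density $\rho=|H|/(NK)$, a distribution $\Pi$ on feasible matchings, a number $q$, and a power of four $n\le T$. These satisfy
\begin{equation}\label{eq:input}
q\le\Pp_{X\sim\Pi}(e\in X)\le2q\quad\text{for all }e\in H,\qquad nq\rho\ge\Lambda .
\end{equation}
A \emph{draw} is a fresh independent sample from $\Pi$. We split each column of $H$ into as few groups as possible of size at most $\lceil|H|/K\rceil$. This gives at most $2K$ groups.

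\textbf{Scales.} For $\tau\in\{1,\frac12,\frac14,\dots\}$ define
\begin{equation}\label{eq:param}
m=n\tau^2,\quad \gamma=mq,\quad b=\frac{\Lambda h}{\rho\gamma},\quad \theta=\nu rL^3,\quad g=\frac{2\theta}\gamma,\quad s=\Big\lceil\frac{r^2L^4}\rho\Big\rceil .
\end{equation}
We call $\tau$ a \emph{scale} if $b\le N$. By \eqref{eq:input} and $h\le N$, the value $\tau=1$ is a scale. At scale $\tau$, the aim is to leave errors much larger than $\tau$ in at most $b$ rows. The \emph{levels} of a scale are the integers $a\ge0$ with $h_a:=2^ah\le b$. There may be none.

\textbf{Inspection and Screening.} Given an estimate $\widehat\Theta$, the \emph{residual} of a pair over some rounds is its average observed reward minus $\widehat\Theta_e$. To \emph{inspect} a matching $X$ at scale $\tau$, play it $L/\tau^2$ times and record the residuals. To \emph{screen} $X$ at level $a$, play it in two consecutive blocks of $t_a=\lceil L/(2^a\tau^2)\rceil$ rounds each, with residuals $\delta'$ and $\delta''$. It \emph{passes} if
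\[
Q:=\sum_{e\in X\cap H}\delta'_e\delta''_e\ \ge\ 6h_a\tau^2 .
\]
Screening can reveal that a matching contains many errors before any one of them is visible. The statistic $Q$ measures the Hadamard square of the error along $X$, the same quantity that \citet{tang} use in their analysis.

\begin{algo}[\textsf{Certify}]\label{alg:certify}
\textbf{Inputs:} $H,\Pi,q,n$.

\emph{Pilot.} Play $n$ draws once each. Let $\widehat\Theta$ be a least squares fit to these observations over $\mathcal N$. Then, for each scale $\tau$:
\begin{enumerate}[itemsep=1pt]
\item \emph{Column test.} Inspect $m$ draws. Count one detection each time a pair of $H$ has absolute residual above $\tau$. Flag every group with at least $\theta$ detections. Let $H_\tau$ be the union of the unflagged groups.
\item \emph{Search.} Inspect $m$ further draws, called the direct draws. At each level $a$, screen $2^am$ draws and inspect those that pass. Let $F_\tau$ be the set of pairs of $H_\tau$ with absolute residual above $14r\tau$ in some inspection of this step.
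\item \emph{Selection.} Let $\C_\tau$ be the family of Theorem~\ref{thm:container} for $H_\tau$, its groups, $\U=\mathbb G^{2r}$ and $s$. Choose $C_\tau\in\C_\tau$ such that $F_\tau\setminus C_\tau$ occupies at most $4sg$ rows.
\end{enumerate}
\textbf{Outputs:} $\widehat\Theta$ and the deferred set $D=\bigcup_\tau\big((H\setminus H_\tau)\cup C_\tau\big)$. Report failure if some $C_\tau$ does not exist or if $|D|>|H|/2$.
\end{algo}

\begin{proposition}\label{prop:certify}
Under \eqref{eq:input} and Assumption~\ref{as:noise}, the following holds with probability at least $1-1/(L^3T)$, conditionally on the past. \textsf{Certify} does not report failure, it uses at most $nL^4$ rounds, and every matching $X$ satisfies
\[
\|\widehat\Theta-\Theta^*\|^2_{X\cap(H\setminus D)}\le\frac{r^5L^{11}h}{nq\rho}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:certify}. For comparison, sample averages have squared error of order $N/(nq)$ along a matching. When $H$ is dense and the noise is independent, the proposition replaces $N$ by $\sqrt N$.

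\subsection{Uniform Error Bound}\label{sec:evaluate}

The next procedure chooses the sets $H$ and the distributions $\Pi$. Deferred pairs return to the pool and are treated later under a new design.

\begin{algo}[\textsf{Evaluate}]\label{alg:evaluate}
\textbf{Inputs:} a nonempty family $\A'\subseteq\A$ and a power of four $n\le T$.

Set $\widetilde\Theta=0$ and $E=\bigcup_{X\in\A'}X$. While $E\ne\emptyset$:
\begin{enumerate}[itemsep=1pt]
\item Choose a distribution $\Pi$ on $\A'$ that maximizes $\sum_{e\in E}\log w_e$, where $w_e=\Pp_{X\sim\Pi}(e\in X)$.
\item Choose $q\in\{\frac12,\frac14,\dots\}$ for which $H=\{e\in E:q<w_e\le2q\}$ is largest. Put $\rho=|H|/(NK)$.
\item If $nq\rho<\Lambda$, remove $H$ from $E$. Otherwise run \textsf{Certify}$(H,\Pi,q,n)$, copy $\widehat\Theta$ into $\widetilde\Theta$ on $H\setminus D$, and remove $H\setminus D$ from $E$.
\end{enumerate}
\textbf{Output:} $\widetilde\Theta$. Stop and report failure if \textsf{Certify} does.
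\end{algo}

\begin{theorem}\label{thm:eval}
Under Assumption~\ref{as:noise}, the following holds with probability at least $1-1/(LT)$, conditionally on the past. \textsf{Evaluate} does not report failure, it plays at most $nL^6$ rounds, all within $\A'$, and
\[
\max_{X\in\A'}\sum_{e\in X}|\widetilde\Theta_e-\Theta^*_e|\ \le\ \zeta(n):=2r^3L^{12}\frac{NK}n+2r^{5/2}L^8\nu^{1/4}N^{3/4}\sqrt{\frac Kn}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:eval}. The procedure plays only matchings from the family it is asked to evaluate. We can therefore apply it to the matchings that are still plausibly optimal, which keeps exploration cheap.

\section{Online Learning under Arbitrary Matching Interference}\label{sec:online}

We give the policy and its regret in Section~\ref{sec:upper}, and the lower bound in Section~\ref{sec:lower}.

\subsection{Regret Upper Bound}\label{sec:upper}

\begin{algo}[\textsf{ContainerElim}]\label{alg:elim}
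Set $\A_0=\A$ and $J=\lfloor\log_4T\rfloor$. For $j=0,\dots,J$, compute $\widetilde\Theta=\textsf{Evaluate}(\A_j,4^j)$ and set
\[
\A_{j+1}=\Big\{X\in\A_j:\ \langle X,\widetilde\Theta\rangle\ge\max_{X'\in\A_j}\langle X',\widetilde\Theta\rangle-2\zeta(4^j)\Big\}.
\]
Then play any member of $\A_{J+1}$. After a reported failure, play any member of $\A$. In all cases, stop at round $T$.
\end{algo}

\begin{theorem}\label{thm:upper}
For every nonempty family $\A$ of matchings, every $\Theta^*$ of rank at most $r$ with $\|\Theta^*\|_\infty\le1$, and all noise satisfying Assumption~\ref{as:noise}, \textsf{ContainerElim} has
\[
\E[R(T)]=\tO\Big(\min\big\{NT,\ r^3NK+r^{5/2}\nu^{1/4}N^{3/4}\sqrt{KT}\big\}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Take $N=K=d$, a fixed rank and independent noise, and ignore logarithms. The bound improves on that of \citet{kveton} once $T\gg d$. It improves on that of \citet{tang} once $T\gg d^{3/2}$, even though theirs concerns only the unconstrained family.

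\begin{remark}
The theorem also covers markets with capacities. Repeat each row and each column as many times as its capacity, and fix a representation of each feasible assignment as a matching of the copies. The rank does not change. The bound then holds with $N$ and $K$ replaced by the smaller and the larger of the two total capacities.
\end{remark}

\subsection{Minimax Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_1$ with the following property. For all $K\ge N\ge128$ and $\nu\in[1,N]$, there are a two-budget family \eqref{eq:budget} and a Gaussian noise law satisfying Assumption~\ref{as:noise} such that, for every $T$ and every policy, some rank-one $\Theta^*$ with $\|\Theta^*\|_\infty\le1$ gives
\[
\E[R(T)]\ \ge\ e^{-c_1\sqrt{\log N}}\,\min\big\{NT,\ NK+\nu^{1/4}N^{3/4}\sqrt{KT}\big\}.
\]
For $\nu=1$, the observed noise variables are independent standard Gaussians.
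\end{theorem}

The proof is in Appendix~\ref{app:lower}. In the construction, pairs carry one of about $K$ labels, which can be read as sites or shifts. The two budgets force the labelled pairs in a round to share one label. A rank-one matrix then places rewards $\pm\alpha$ on one label, for $N^{1-o(1)}$ workers, and zero on all other labels. Since the signs are unknown, testing a label takes about $\sqrt{\nu/N}/\alpha^2$ rounds, and never less than one. The search thus lasts about $K\sqrt{\nu/N}/\alpha^2$ rounds and costs about $N\alpha$ per round. Equating its length to $T$ gives the last term of the bound.

For $N=K=T=d$, the lower bound is $d^{2-o(1)}$, while the upper bound of \citet{tang} without budgets is $\tO(d^{5/3})$. So two budgets can make learning polynomially harder. Their offline theorem does not apply to our instance, because some pairs are infeasible.

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the main result.

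\begin{corollary}\label{cor:main}
Fix $r\ge1$. For $K\ge N\ge128$, $T\ge1$ and $\nu\in[1,N]$, the minimax regret
\[
\max_{\A}\ \inf_{\text{policy}}\ \sup_{\Theta^*,\,\text{noise}}\E[R(T)]
\]
equals $\min\{NT,\ NK+\nu^{1/4}N^{3/4}\sqrt{KT}\}$ up to a factor $e^{O(\sqrt{\log N})}\log^{O(1)}(2KT)$. The same is true when $\A$ ranges only over two-budget families.
\end{corollary}

There are three regimes. Regret is linear until $T\approx K$. It stays near $NK$ until $T\approx K\sqrt{N/\nu}$, and then grows like $\sqrt T$. In the last regime, low rank improves on $N\sqrt{KT}$ by the factor $(N/\nu)^{1/4}$.

\section{Conclusion}

We have determined the worst-case cost of matching interference for online learning with rewards of fixed rank. With independent noise, low rank yields a polynomial gain under every system of constraints. The gain that can be guaranteed is the fourth root of the number of independent noise sources in a matching, and two budgets are already as harmful as arbitrary constraints. Three questions remain open: the optimal dependence on the rank, whether the subpolynomial gap can be closed, and whether the rate can be attained efficiently given an optimization oracle for $\A$.

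\appendix

\section{Proof of Theorem~\ref{thm:container}}\label{app:container}

We use Lemma~\ref{lem:spanner}: every finite set of vectors in $\R^k$ lies in $\sqrt{2k}\hull(S)$ for some subset $S$ of size at most $2k$, called a \emph{spanner}. Say that a row \emph{meets} a group if the group has a pair in that row.

\textbf{Step 1: The family.} A \emph{fingerprint} is a list $f=((i_1,x_1),\dots,(i_s,x_s))\in([N]\times\U)^s$. For each group $G$, put
\[
B_G=\hull\{x_a:\ \text{row }i_a\text{ meets }G\}.
\]
For a row $i$ and $x\in\U$, let $O_i(x)$ be the set of pairs of $H$ in row $i$ whose group $G$ satisfies $x\notin\sqrt{2k}\,B_G$. Let
\[
\U_i=\{x\in\U:\ |O_i(x)|\le32kK/s\}.
\]
Fix a spanner $S_i$ of $\U_i$, and define $C(f)=\bigcup_i\bigcup_{x\in S_i}O_i(x)$. Then $|C(f)|\le64k^2NK/s$. Let $\C$ consist of all unions of $\ell^2$ sets $C(f)$, with repetitions allowed. This gives (a).

Suppose that a pair $e\notin C(f)$ lies in row $i$ and group $G$. Then $S_i\subseteq\sqrt{2k}\,B_G$, and hence
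\begin{equation}\label{eq:outside}
\U_i\subseteq 2k\,B_G .
\end{equation}

\textbf{Step 2: A random fingerprint.} Fix $\Gamma$ as in (b), and call a pair $e\in H$ \emph{large} if $|\Gamma_e|>2k\tau$. Let $I$ be any set of more than $4sg$ rows. Draw $i_0,i_1,\dots,i_s$ independently and uniformly from $I$, and use the fingerprint $f=((i_a,u_{i_a}))_{a=1}^s$.

Fix a group $G$, and consider the indices $a\in\{0,\dots,s\}$ whose row meets $G$. Call such an index exceptional if $u_{i_a}$ lies outside $\sqrt{2k}$ times the absolutely convex hull of the vectors of the other such indices. Take a spanner of all these vectors, and one index for each of its elements. No other index is exceptional, so there are at most $2k$ exceptional indices. By symmetry,
\[
\Pp\big(\text{row }i_0\text{ meets }G\text{ and }u_{i_0}\notin\sqrt{2k}\,B_G\big)\le\frac{2k}{s+1}.
\]
Summing over the groups gives $\E|O_{i_0}(u_{i_0})|\le4kK/s$. By Markov's inequality, $\Pp(u_{i_0}\notin\U_{i_0})\le1/8$. Since $i_0$ is independent of $f$, at least half of the rows $i\in I$ satisfy
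\[
\Pp_f(u_i\notin\U_i)\le1/4 .
\]
Call these rows typical.

Let $e=(i,j)$ be a large pair in a typical row, and let $G$ be its group. The probability that one of the rows $i_1,\dots,i_s$ has a pair $e'\in G$ with $|\Gamma_{e'}|>\tau$ is at most $sg/|I|<1/4$. If none does, then $|\langle x,v_j\rangle|\le\tau$ for all $x\in B_G$, and so $u_i\notin2kB_G$. If also $u_i\in\U_i$, then \eqref{eq:outside} forces $e\in C(f)$. Therefore $\Pp_f(e\in C(f))\ge1/2$.

\textbf{Step 3: Halving.} Take $\ell$ independent fingerprints as in Step 2. The expected number of large pairs in typical rows that all of them miss is at most $NK2^{-\ell}<1$. Hence some union of $\ell$ sets $C(f)$ covers all large pairs in at least half of the rows of $I$.

Apply this repeatedly, each time with $I$ equal to the set of rows that still have an uncovered large pair, for as long as $|I|>4sg$. Each application at least halves $|I|$, so at most $\ell$ are needed. The resulting union is contained in a member of $\C$, which proves (b).\qed

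\section{Proof of Theorem~\ref{thm:eval}}\label{app:eval}

\subsection{Major Steps of the Proof}

Theorem~\ref{thm:eval} follows from Proposition~\ref{prop:certify}, which rests on the four lemmas below. Throughout, the constants hidden in $\lesssim$ do not depend on $c_0$. We may therefore take $L$ larger than any fixed multiple of them, and larger than any fixed multiple of $\log(2KT)$.

Consider one call of \textsf{Certify}, and write $\Delta=\Theta^*-\widehat\Theta$. We have $\nu\le h\le N$ and $h/N=\nu/h$. Also $q|H|\le\E_\Pi|X|\le N$, so $q\rho\le1/K$. At every scale, \eqref{eq:input}, \eqref{eq:param} and $b\le N$ now give
\begin{equation}\label{eq:facts}
\rho\gamma\ge\frac{\Lambda\nu}h,\qquad m\ge\frac{\Lambda K\nu}h\ge\Lambda,\qquad \frac{mb}h=\frac\Lambda{q\rho}\le n,\qquad 4sg\le\frac{16\,\nu b}{L^2h}.
\end{equation}
In particular, $m$ is an integer, $\tau\ge T^{-1/2}$, and $2^am\le n$ at each level. There are at most $L$ scales, and at most $L$ levels per scale.

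We say that an event holds \emph{with high probability} (w.h.p.) if it fails with conditional probability at most $e^{-L/10}$, given the history before the step concerned. For large $c_0$, this covers any intersection of $O(NKTL)$ events that each fail with probability at most $2e^{-L/8}$.

The first lemma bounds the average error of the pilot.

\begin{lemma}\label{lem:pilot}
There is $\Theta^\circ\in\mathcal N$ with $\|\Theta^\circ-\Theta^*\|_\infty\le1/(KT)$. Moreover, w.h.p.,
\begin{equation}\label{eq:pilot}
\|\Delta\|_H^2\lesssim\frac{\nu rKL}{nq}\qquad\text{and}\qquad\E_{X\sim\Pi}\|\Delta\|_{X\cap H}^2\lesssim\frac{\nu rKL}n .
\end{equation}
\end{lemma}

The next two lemmas show that the tests are reliable.

\begin{lemma}\label{lem:tests}
At each scale, the following hold w.h.p.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item In every inspection, the residual of each pair $e$ is within $\tau/2$ of $\Delta_e$.
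\item A draw $X$ screened at level $a$ passes if $\|\Delta\|^2_{X\cap H}\ge18h_a\tau^2$, and does not pass if $\|\Delta\|^2_{X\cap H}<2h_a\tau^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:column}
Suppose that \eqref{eq:pilot} holds. At each scale, w.h.p., $|H\setminus H_\tau|\lesssim|H|/L^2$, and each unflagged group has at most $g$ pairs with $|\Delta_e|>2\tau$.
\end{lemma}

The last lemma deals with interference. The pairs of a fixed set may be spread over many matchings or packed into a few. The search meets them in either case.

\begin{lemma}\label{lem:search}
Let $M\subseteq H$ with $|M|>b$ be fixed before the search step. With probability at least $1-e^{-\Lambda/(16\rho)}$, one of the following occurs:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item the sum of $|X\cap M|$ over the $m$ direct draws is at least $\gamma b/4$;
\item at some level $a$, one of the $2^am$ draws has $|X\cap M|\ge h_a$.
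\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:eval}}

Consider one iteration of \textsf{Evaluate}. The uniform distribution on $\A'$ gives every $e\in E$ positive probability, so a maximizer $\Pi$ exists and has all $w_e>0$. The derivative of the objective toward the point mass at $X\in\A'$ is nonpositive. Thus
\[
\sum_{e\in X\cap E}\frac1{w_e}\le|E|\qquad\text{for all }X\in\A'.
\]
In particular $w_e\ge1/(NK)$. So at most $L$ of the dyadic classes are nonempty, and $|H|\ge|E|/L$. It also follows that
\begin{equation}\label{eq:overlap}
|X\cap H|\le2q|E|\le2Lq\rho NK\qquad\text{for all }X\in\A'.
\end{equation}

An iteration that does not report failure removes at least $|H|/2\ge|E|/(2L)$ pairs. Since $NKe^{-L/2}<1$, there are at most $L^2$ iterations. With probability at least $1-1/(LT)$, the conclusion of Proposition~\ref{prop:certify} holds for every call. On this event at most $nL^6$ rounds are played.

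Fix $X\in\A'$, and consider the total absolute error on those pairs of $X$ that are removed in one iteration. If $nq\rho<\Lambda$, these pairs are estimated by zero. By \eqref{eq:overlap} the error is then at most $2L\Lambda NK/n=2r^3L^{10}NK/n$. Otherwise, by the Cauchy--Schwarz inequality, it is at most
\[
\sqrt{2Lq\rho NK\cdot\frac{r^5L^{11}h}{nq\rho}}=\sqrt2\,r^{5/2}L^6\nu^{1/4}N^{3/4}\sqrt{\frac Kn}.
\]
Summing over at most $L^2$ iterations gives $\zeta(n)$.\qed

\subsection{Proof of Proposition~\ref{prop:certify}}\label{app:certify}

We intersect $O(L)$ events that hold w.h.p. The total failure probability is $O(L)e^{-L/10}\le1/(L^3T)$. These events include \eqref{eq:pilot} and the conclusions of Lemmas~\ref{lem:tests} and~\ref{lem:column} at every scale. Fix a scale $\tau$.

\textbf{A container can be selected.} The matrix $\Gamma=\Theta^\circ-\widehat\Theta$ is a difference of two members of $\mathcal N$, so it has row vectors in $\mathbb G^{2r}$. Also $\|\Gamma-\Delta\|_\infty\le1/(KT)\le\tau$. By Lemma~\ref{lem:column}, each group of $H_\tau$ has at most $g$ pairs with $|\Gamma_e|>3\tau$. Apply Theorem~\ref{thm:container} with $k=2r$ and threshold $3\tau$. It gives $C\in\C_\tau$ such that the pairs of $H_\tau\setminus C$ with $|\Gamma_e|>12r\tau$ occupy at most $4sg$ rows. Every $e\in F_\tau$ has $|\Gamma_e|>14r\tau-\frac32\tau>12r\tau$. So $C$ satisfies the selection rule.

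\textbf{Every selectable container is good.} Call a pair of $H_\tau$ \emph{bad} if $|\Delta_e|>15r\tau$. Every bad pair inspected during the search belongs to $F_\tau$. Call $C\in\C_\tau$ \emph{leaky} if the bad pairs outside $C$ occupy more than $b$ rows. For each leaky $C$, let $M_C$ contain one such pair from each of these rows. These sets are fixed before the search.

By Theorem~\ref{thm:container}(a),
\[
\log|\C_\tau|\lesssim L^2\cdot s\cdot rL\lesssim\frac{\Lambda}{L^2\rho}.
\]
Hence, w.h.p., the conclusion of Lemma~\ref{lem:search} holds for all the sets $M_C$ at once. By Lemma~\ref{lem:chernoff}, w.h.p.\ no pair of $H$ lies in more than $4\gamma+L$ direct draws. We claim that $|F_\tau\cap M_C|>4sg$ for every leaky $C$.

In case (i) of Lemma~\ref{lem:search}, we use \eqref{eq:facts} and its consequence $\min\{\gamma,1\}\ge\nu/h$ to get
\[
|F_\tau\cap M_C|\ge\frac{\gamma b}{4(4\gamma+L)}\ge\frac{b\min\{\gamma,1\}}{8L}\ge\frac{\nu b}{8Lh}>4sg .
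\]
In case (ii), the draw has $\|\Delta\|^2_{X\cap H}\ge225h_a\tau^2$, so it passes and is inspected. Then
\[
|F_\tau\cap M_C|\ge h=\frac{\nu N}h\ge\frac{\nu b}h>4sg .
\]
This proves the claim. The pairs of $M_C$ lie outside $C$ and in distinct rows, so no leaky container satisfies the selection rule. We conclude that
\begin{equation}\label{eq:tail}
\text{the pairs $e\in H\setminus D$ with $|\Delta_e|>15r\tau$ occupy at most $b$ rows.}
\end{equation}

\textbf{The deferred set.} Theorem~\ref{thm:container}(a) gives $|C_\tau|\le256L^2r^2NK/s\le256|H|/L^2$. Adding the bound of Lemma~\ref{lem:column} and summing over scales gives $|D|\lesssim|H|/L$. So $|D|\le|H|/2$.

\textbf{The error bound.} The quantity $\beta=b\tau^2=\Lambda h/(nq\rho)$ is the same at all scales. At the smallest scale $\tau_0$ we have $b>N/4$, so $N\tau_0^2<4\beta$. Let $X$ be a matching. Its pairs with $|\Delta_e|\le15r\tau_0$ contribute at most $900r^2\beta$ to the squared error.

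Assign every other pair of $X\cap(H\setminus D)$ to the largest scale $\tau$ with $|\Delta_e|>15r\tau$. Since $\|\Delta\|_\infty\le3$, this scale is below $1$, and so $|\Delta_e|\le30r\tau$. By \eqref{eq:tail}, at most $b$ pairs of $X$ are assigned to $\tau$. They contribute at most $900r^2\beta$. The total is at most $900r^2(L+1)\beta\le r^2L^2\beta$, which is the stated bound.

\textbf{The number of rounds.} The pilot takes $n$ rounds. At each scale, the column test and the direct draws take $2mL/\tau^2=2nL$ rounds. Screening at level $a$ takes $2\cdot2^am\,t_a\le2nL+2n$ rounds. By \eqref{eq:pilot} and Markov's inequality, the expected number of level-$a$ draws with $\|\Delta\|^2_{X\cap H}\ge2h_a\tau^2$ is
\[
\lesssim\frac{2^am\,\nu rKL}{n\,h_a\tau^2}=\frac{\nu rKL}h .
\]
By \eqref{eq:facts}, this expectation is at most $m$. By Lemma~\ref{lem:chernoff}, w.h.p.\ each level has at most $2m+L\le3m$ such draws. Only these can pass, so the inspections at level $a$ take at most $3nL$ rounds. The total over all levels and scales is $O(nL^3)$, which is at most $nL^4$.\qed

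\subsection{Proof of Lemma~\ref{lem:pilot}}

Among the rows of $\Theta^*$, choose a basis of the row space with maximal volume. By Cramer's rule, every row is a combination of this basis with coefficients in $[-1,1]$. After padding with zeros, $\Theta^*=UV^\top$ where $U$ and $V$ have $r$ columns and entries in $[-1,1]$. Rounding both factors to $\mathbb G$ changes each entry of the product by at most $1/(KT)$. This gives $\Theta^\circ$. Note also that $\log|\mathcal N|\le2rK\log|\mathbb G|\le rKL$.

For $\Theta\in\mathcal N$, define the following sums over the pilot rounds:
\[
A(\Theta)=\sum_t\|\Theta-\Theta^*\|_{X_t}^2,\qquad Z(\Theta)=\sum_t\sum_{e\in X_t}(\Theta_e-\Theta^*_e)\varepsilon_{t,e}.
\]
By Assumption~\ref{as:noise} and iterated conditioning, $\E\exp(\pm Z/(2\nu)-A/(8\nu))\le1$. So with probability at least $1-2e^{-L}$,
\[
|Z(\Theta)|\le A(\Theta)/4+2\nu(\log|\mathcal N|+L)\qquad\text{for all }\Theta\in\mathcal N .
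\]
Least squares minimizes $A-2Z$, and $A(\Theta^\circ)\le nN/(KT)^2\le1$. Comparing $\widehat\Theta$ with $\Theta^\circ$ gives
\[
\tfrac12A(\widehat\Theta)\le\tfrac32+8\nu(\log|\mathcal N|+L)\lesssim\nu rKL .
\]
Since $nq\ge L$, Lemma~\ref{lem:chernoff} shows that each $e\in H$ is played at least $nq/2$ times, except with probability $e^{-L/8}$. This gives the first bound in \eqref{eq:pilot}. The second follows because each pair of $H$ has probability at most $2q$ under $\Pi$.\qed

\subsection{Proof of Lemma~\ref{lem:tests}}

In an inspection, the average noise of a pair is $(\tau/\sqrt L)$-subgaussian. It exceeds $\tau/2$ in absolute value with probability at most $2e^{-L/8}$. A scale has $O(TL)$ draws, so (a) follows.

For (b), let $\delta$ be the restriction of $\Delta$ to $X\cap H$. Write $\delta'=\delta+z'$, $\delta''=\delta+z''$ and $t=t_a$. Then
\[
Q-\|\delta\|^2=\langle\delta,z'\rangle+\langle\delta+z',z''\rangle .
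\]
By Assumption~\ref{as:noise}, each of the following inequalities fails with probability at most $2e^{-L/2}$:
\[
|z'_e|\le\sqrt{L/t},\qquad|\langle\delta,z'\rangle|\le\|\delta\|\sqrt{\nu L/t},\qquad|\langle\delta+z',z''\rangle|\le\|\delta+z'\|\sqrt{\nu L/t}.
\]
For the last one we condition on the first block. When they all hold, $\|z'\|\le\sqrt{NL/t}$, and
\[
\big|Q-\|\delta\|^2\big|\le2\|\delta\|\sqrt{\frac{\nu L}t}+\frac{hL}t\le\frac{\|\delta\|^2}2+\frac{(2\nu+h)L}t\le\frac{\|\delta\|^2}2+3h_a\tau^2 .
\]
Both claims in (b) follow by comparison with the threshold $6h_a\tau^2$.\qed

\subsection{Proof of Lemma~\ref{lem:column}}

We work on the event of Lemma~\ref{lem:tests}(a). Suppose that a group has more than $g$ pairs with $|\Delta_e|>2\tau$. They lie in one column, so a matching contains at most one of them. The number of draws containing one of them is therefore binomial with mean at least $mqg=2\theta$. By Lemma~\ref{lem:chernoff}, it is at least $\theta$ except with probability $e^{-\theta/4}$. Each such draw produces a detection, so the group is flagged.

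A detection requires $|\Delta_e|>\tau/2$. The number of such pairs of $H$ in one draw lies in $[0,N]$. By \eqref{eq:pilot}, its sum over the $m$ draws has mean $\lesssim m\nu rKL/(n\tau^2)=\nu rKL$. By Lemma~\ref{lem:chernoff} and $N\le K$, the number of detections is $\lesssim\nu rKL$, except with probability $e^{-L}$. So $\lesssim K/L^2$ groups are flagged.

If $|H|\ge K$, each group has size at most $2|H|/K$, and the bound on $|H\setminus H_\tau|$ follows. If $|H|<K$, the groups are single pairs, and each flagged pair has $|\Delta_e|>\tau/2$. Then \eqref{eq:pilot} and $\gamma\ge\Lambda h/(N\rho)=\Lambda hK/|H|$ give
\[
|H\setminus H_\tau|\lesssim\frac{\nu rKL}\gamma\le\frac{\nu rL}{\Lambda h}|H|\le\frac{|H|}{L^2}.\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:search}}

Let $Z=|X\cap M|$ with $X\sim\Pi$. Since $Z\le|M|$ and $b<|M|$, we have $\min\{Z,b\}\ge bZ/|M|$. Hence $\E\min\{Z,b\}\ge qb$. Moreover,
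\[
\min\{Z,b\}\le\min\{Z,h\}+2\sum_{\text{levels }a}h_a\mathbf 1\{Z\ge h_a\}.
\]
This is clear if $\min\{Z,b\}<h$. Otherwise it follows by taking the largest $a$ with $h_a\le\min\{Z,b\}$. Taking expectations and multiplying by $m$ gives
\[
\gamma b\le m\,\E\min\{Z,h\}+2h\sum_a2^am\,\Pp(Z\ge h_a).
\]
Recall that $\gamma b/h=\Lambda/\rho$. Suppose the first term on the right is at least $\gamma b/2$. Lemma~\ref{lem:chernoff}, applied to the variables $\min\{Z,h\}$ of the direct draws, shows that (i) fails with probability at most $e^{-\Lambda/(16\rho)}$. Otherwise $\sum_a2^am\,\Pp(Z\ge h_a)\ge\Lambda/(4\rho)$. By independence of the draws, (ii) then fails with probability at most $e^{-\Lambda/(4\rho)}$.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The regret of one round lies in $[0,2N]$, which gives the bound $2NT$. For the other bound, let the algorithm finish all its phases, with zero noise after round $T$ if necessary. This can only add regret. There are $J+1\le L$ phases. So with probability at least $1-1/T$, the conclusion of Theorem~\ref{thm:eval} holds in each of them. The complementary event contributes at most $2N$ to $\E[R(T)]$.

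On the good event, every value in phase $j$ is estimated within $\zeta(4^j)$. By induction, an optimal matching is never eliminated, and every member of $\A_{j+1}$ is within $4\zeta(4^j)$ of optimal. Phase $j$ lasts at most $4^jL^6$ rounds. For $j\ge1$, each of its rounds costs at most $4\zeta(4^{j-1})\le16\zeta(4^j)$. For $j=0$, each costs at most $2N\le\zeta(1)$. At most $T<4^{J+1}$ rounds follow the last phase, and each costs at most $4\zeta(4^J)$. Therefore
\[
R(T)\lesssim L^6\sum_{j=0}^J4^j\zeta(4^j)\lesssim r^3L^{19}NK+r^{5/2}L^{14}\nu^{1/4}N^{3/4}\sqrt{KT}.\tag*{\qed}
\]

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The parameters of Section~\ref{sec:estimate} play no role in this appendix. Put
\[
z=\lfloor N/8\rfloor,\qquad B=\lfloor K/(8z)\rfloor,\qquad k=zB .
\]
Then $k\ge z\ge16$ and $K/16\le k\le K/8$. Let $S\subseteq[z]$ be the set given by Lemma~\ref{lem:behrend}.

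\textbf{Step 1: Labels.} Call the workers $1,\dots,2z$ \emph{core} workers. Reserve $6k$ \emph{active} jobs, indexed by $[B]\times[3z]\times\{\pm1\}$, and $2k$ \emph{idle} jobs, indexed by the residues modulo $2k$. Identify the labels $l\in[k]$ with the elements $(\beta,x)\in[B]\times[z]$. Give the label $l=(\beta,x)$ to the following pairs:
\begin{itemize}[itemsep=0pt]
\item worker $x+a$ with the active job $(\beta,x+2a,\eta)$, for each $a\in S$ and $\eta\in\{\pm1\}$;
\item each core worker $i\notin x+S$ with the idle job $i+l \bmod 2k$.
\end{itemize}
A labelled pair determines its label, and an active one also determines $a$ and $\eta$. Fix a label and one sign $\eta$ for each $a\in S$. The corresponding pairs match all core workers to distinct jobs. Since $K\ge N$, this matching extends to a member of $\mathcal M$.

\textbf{Step 2: Two budgets force a common label.} Put $w=2z-1$, and let the budgets be $B_1=wk$ and $B_2=wk^2$. A pair with label $l$ has the two costs
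\[
\big(wl,\ w(k^2-l^2)\big)\ \text{ for worker }1,\qquad\big(k-l,\ l^2\big)\ \text{ for the other core workers}.
\]
An unlabelled pair of a core worker costs more than the budgets. Pairs of non-core workers cost nothing. All costs are nonnegative.

A matching in $\mathcal M$ is feasible exactly when each core worker $i$ has a pair with some label $l_i$, and
\[
\sum_{i=2}^{2z}l_i\ge wl_1,\qquad\sum_{i=2}^{2z}l_i^2\le wl_1^2 .
\]
These inequalities imply $\sum_i(l_i-l_1)^2\le0$, and they hold when all labels agree. So $\A$ consists of the matchings whose core pairs share one label.

\textbf{Step 3: Noise and rewards.} Partition $S$ into $P=\lceil|S|/\lfloor\nu\rfloor\rceil\le3N/\nu$ nonempty clusters of size at most $\nu$. Let $p(a)$ be the cluster of $a$. In each round, draw a fresh standard Gaussian vector $\xi\in\R^P$. A labelled active pair with parameters $a$ and $\eta$ has noise $\eta\,\xi_{p(a)}$. All other pairs have independent standard Gaussian noise. A feasible matching uses each $a\in S$ once, so Assumption~\ref{as:noise} holds. For $\nu=1$ the observed noise variables are independent.

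For a label $l=(\beta,x)$, signs $\sigma\in\{\pm1\}^P$ and $\alpha\in(0,1]$, let $\Theta^{l,\sigma}=\alpha uv^\top$, where
\[
u_{x+a}=\sigma_{p(a)},\qquad v_{(\beta,x+2a,\eta)}=\eta\qquad(a\in S,\ \eta=\pm1),
\]
and all other coordinates are zero. This matrix has rank one and entries in $[-1,1]$. It vanishes on non-core workers and on idle jobs.

It also vanishes on every pair with a different label. Indeed, suppose that an active pair with label $(\beta',x')$ and parameter $a'$ has nonzero reward. Then $\beta'=\beta$, and
\[
x'+a'=x+a,\qquad x'+2a'=x+2a''
\]
for some $a,a''\in S$. Subtracting gives $a+a'=2a''$. Hence $a=a'$ and $x'=x$.

So a feasible matching with a label other than $l$ has value zero. The optimal value is $\alpha|S|$, attained with label $l$ and signs $\eta=\sigma_{p(a)}$. If $T_l$ is the number of rounds played with label $l$, then
\begin{equation}\label{eq:lbregret}
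R(T)\ge\alpha|S|(T-T_l)\qquad\text{under }\Theta^{l,\sigma}.
\end{equation}

\textbf{Step 4: The label is hard to detect.} Fix a policy, and let $\Pp_0$ be the law of the interaction when $\Theta^*=0$. Some label $l$ has $\E_0T_l\le T/k$. Put $t_0=\lfloor4T/k\rfloor\le T/2$. By Markov's inequality, $\Pp_0(T_l\le t_0)\ge3/4$.

Under $\Theta^{l,\sigma}$, the labelled active observations in a round with label $l$ have the form $\eta Z_{p(a)}$, where $Z\in\R^P$ is Gaussian with mean $\alpha\sigma$ and identity covariance. Under $\Pp_0$ they have the same form with mean zero. All other observations have the same law under both. We can thus generate the interaction from independent vectors $Z^{(1)},Z^{(2)},\dots$, used in the successive rounds with label $l$, together with independent randomness whose law is common to all hypotheses. The event $\{T_l\le t_0\}$ depends only on this common randomness and on $Z^{(1)},\dots,Z^{(t_0)}$.

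Let $\sigma$ be uniform, and let $\sigma'$ be an independent copy. The $\chi^2$-divergence of the resulting law of these $t_0$ vectors from their law under $\Pp_0$ satisfies
\[
1+\chi^2=\E\exp\big(t_0\alpha^2\langle\sigma,\sigma'\rangle\big)=\cosh(t_0\alpha^2)^P\le\exp\big(Pt_0^2\alpha^4/2\big).
\]
If $Pt_0^2\alpha^4\le1/4$, the total variation distance is at most $\frac12\sqrt{e^{1/8}-1}<1/4$. Then $T_l\le t_0$ has probability at least $1/2$ under $\Theta^{l,\sigma}$ for some $\sigma$. By \eqref{eq:lbregret}, for this matrix,
\begin{equation}\label{eq:lbcore}
\E[R(T)]\ge\alpha|S|T/4 .
\end{equation}

\textbf{Step 5: Two choices of $\alpha$.} First take $\alpha^2=\min\{1,k/(8T\sqrt P)\}$. Then $Pt_0^2\alpha^4\le1/4$. Since $k\ge K/16$ and $P\le3N/\nu$, inequality \eqref{eq:lbcore} gives a matrix with
\[
\E[R(T)]\gtrsim\frac{|S|}N\min\big\{NT,\ \nu^{1/4}N^{3/4}\sqrt{KT}\big\}.
\]
Next apply Step 4 to the first $T'=\min\{T,\lfloor k/8\rfloor\}$ rounds only. Now $t_0=0$, so we may take $\alpha=1$. Since $R(T)\ge R(T')$, this gives a matrix with
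\[
\E[R(T)]\gtrsim\frac{|S|}N\min\{NT,\ NK\}.
\]
The larger of the two minima is at least half of $\min\{NT,\ NK+\nu^{1/4}N^{3/4}\sqrt{KT}\}$. Finally, Lemma~\ref{lem:behrend} gives $|S|/N\ge\frac1{16}e^{-c_2\sqrt{\log N}}$. Absorbing the absolute constants into $c_1$ completes the proof.\qed

\section{Technical Lemmas}

\begin{lemma}[Volumetric Spanner]\label{lem:spanner}
Every finite set $\U\subset\R^k$ has a subset $S$ with $|S|\le2k$ and $\U\subseteq\sqrt{2k}\hull(S)$.
\end{lemma}
\begin{proof}
This is the exchange argument of \citet{bhaskara}. The claim is trivial if $\U\subseteq\{0\}$. Otherwise we pass to the span of $\U$, which only decreases $k$, and assume that $\U$ spans $\R^k$. Choose $x_1,\dots,x_{2k}\in\U$, with repetitions allowed, to maximize the determinant of $A=\sum_ax_ax_a^\top$. Since $\sum_ax_a^\top A^{-1}x_a=k$, some index $a$ has $x_a^\top A^{-1}x_a\le1/2$. Replacing this $x_a$ by $x\in\U$ multiplies the determinant by
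\[
(1-x_a^\top A^{-1}x_a)(1+x^\top A^{-1}x)+(x^\top A^{-1}x_a)^2 .
\]
This factor is at most $1$, so $x^\top A^{-1}x\le1$. The coefficients $y_j=x_j^\top A^{-1}x$ satisfy $x=\sum_jy_jx_j$ and $\sum_jy_j^2=x^\top A^{-1}x\le1$. Hence $\sum_j|y_j|\le\sqrt{2k}$.
\end{proof}

\begin{lemma}[Chernoff Bounds]\label{lem:chernoff}
Let $Z$ be a sum of independent variables with values in $[0,B]$, and let $\mu=\E Z$. Then $\Pp(Z\le\mu/2)\le e^{-\mu/(8B)}$, and $\Pp(Z\ge2\mu+Bx)\le e^{-x}$ for all $x\ge0$.
\end{lemma}
\begin{proof}
By convexity and independence, $\E e^{yZ/B}\le\exp((e^y-1)\mu/B)$ for all real $y$. Apply Markov's inequality with $y=-\log2$ and with $y=1$.
\end{proof}

\begin{lemma}[\citealp{behrend}]\label{lem:behrend}
There is an absolute constant $c_2$ such that, for every integer $z\ge2$, some set $S\subseteq[z]$ with $|S|\ge ze^{-c_2\sqrt{\log z}}$ has no solution of $a+a'=2a''$ other than $a=a'=a''$.
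\end{lemma}

\end{document}
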